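# Homodyne tomography estimates the wave function at the quantum-optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum homodyne tomography one measures a randomly chosen quadrature on each of $n$ identically prepared pulses of light. We show that for pure and nearly pure states this fixed experiment is, up to logarithmic factors, as accurate in the minimax sense as any measurement allowed by quantum mechanics, including joint measurements on all the pulses. A single estimator, which is told nothing about the state, has squared trace-norm risk at most a power of $\log n$ times $\inf_N(\delta_N+N/n)$. Here $\delta_N$ is the infidelity to the nearest wave function with fewer than $N$ photons. In particular, homodyne tomography adaptively attains the quantum minimax rate on every Hermite–Sobolev class of wave functions, up to logarithms. The proof combines local pattern functions with a rate-distortion decomposition of the posterior distribution. The estimator comes from the minimax theorem, and its efficient computation remains open.

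## 1. Introduction

The experiment of Smithey et al. (1993) turned the wave function of a pulse of light into something that can be estimated from data. Homodyne detection was used because it can be built from a beam splitter and two photodiodes, and it has remained the standard method. It is natural to ask what this convenience costs. How many pulses does homodyne tomography need, compared with the best conceivable measurement?

Artiles, Gill and Guţă (2005) cast the experiment as a nonparametric inverse problem. They truncated the state at $N$ photons and proved consistency of a pattern function estimator and a sieve maximum likelihood estimator. They asked for optimal rates, for adaptation, and for approximations built from pure states.

Minimax rates have since been found for the Wigner function (Guţă and Artiles, 2007; Butucea, Guţă and Artiles, 2007). For the density matrix, Aubry et al. (2009) bound the variance of the truncated estimator by a multiple of $N^{17/6}/n$, and Kahn (2009) and Alquier et al. (2013) give data-driven procedures. Gandhari et al. (2024) show that of order $N^{13/3}\varepsilon^{-2}\log N$ observations give accuracy $\varepsilon$, while reporting nearly linear growth in $N$ in typical examples. See also Becker et al. (2024).

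Much better rates are known when the measurement may be designed freely. A pure state in dimension $N$ can be learned from about $N/\varepsilon^2$ copies (see Guţă et al., 2020). For qubits, Pauli measurements suffice up to logarithms (Grewal et al., 2026). Mele et al. (2025) treat energy constraints. Butucea, Guţă and Nussbaum (2018) found the minimax rate over all measurements for Hermite–Sobolev classes of wave functions, and proposed it as a benchmark for homodyne tomography.

We prove that homodyne tomography meets this benchmark up to logarithms. There is an estimator $\hat\psi$ such that, for every state $\rho$,

$$
\mathbb E\,\|\hat\psi\hat\psi^*-\rho\|_1^2\le C(\log n)^c\,\inf_{N\ge1}\Big(\delta_N(\rho)+\frac Nn\Big). \tag{1}
$$

Up to logarithms, a pure state with fewer than $N$ photons therefore needs $N/\varepsilon^2$ observations, and one with mean photon number at most $E$ needs $E/\varepsilon^4$. No measurement does better. The phases are uniform and independent, and nothing is assumed about the shape of the wave function.

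The usual route would be to estimate the density of the data in Hellinger distance and then invert. This loses a factor $N$, because states with about $N$ photons can be far apart and yet have squared Hellinger distance of order $1/N$. We show instead that such ambiguities are few. If the uncertainty about the wave function has size $\varepsilon$ and is spread over $k$ directions, then one observation carries information at least about $\varepsilon^2k/N$. Reducing that uncertainty takes about $k$ units of information, and so takes $N/\varepsilon^2$ observations whatever $k$ may be.

Several tools are borrowed. The bilinear identities for free waves are classical (see Ozawa and Tsutsumi, 1998), and the reduction to separated frequencies follows Tao et al. (1998). Our inversion formula is a local relative of that of Leonhardt and Raymer (1996). Lemma 6 restates the optimality conditions of rate-distortion theory (Blahut, 1972). Writing a measure as a low-information mixture of well-behaved measures is an idea found in Austin (2018) and Eldan (2020).

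Section 2 describes the model. Section 3 bounds the information in one observation. Section 4 derives (1) and the matching lower bounds, and Section 5 lists open problems.

## 2. Physical background

### 2.1. Summary of statistical problem

Let $\mathbf Q,\mathbf P$ be position and momentum on $\mathcal H=L^2(\mathbb R)$. A state $\rho$ is a positive operator of trace one. In each run a phase $\Phi$ is drawn uniformly from $[0,\pi]$, and the quadrature $\mathbf Q\cos\Phi+\mathbf P\sin\Phi$ is measured with an ideal detector, giving $X$. We observe $n$ independent copies of $Y=(X,\Phi)$, whose density is $p_\rho$. Estimators may be randomized.

Let $\mathcal H_N$ be the span of the Hermite functions $\psi_0,\dots,\psi_{N-1}$, with projection $\Pi_N$. Define

$$
\delta_N(\rho)=1-\max\{\langle\psi,\rho\psi\rangle:\ \psi\in\mathcal H_N,\ \|\psi\|=1\}.
$$

For a pure state this is the probability of finding at least $N$ photons. We write $fg^*$ for the operator $\langle g,\cdot\rangle f$, and $\|\cdot\|_1,\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. The squared Hellinger distance is $h^2(\rho,\sigma)=\int(\sqrt{p_\rho}-\sqrt{p_\sigma})^2$.

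In the proofs $N\le n$, the sample size exceeds an absolute constant, and

$$L=\lceil\log n\rceil,\qquad \delta=N/n.$$

We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le L^cB$, where $C,c$ are absolute constants. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(n^{-k})$ for every $k$. For a scalar random variable, $\|Z\|_{(p)}=(\mathbb E|Z|^p)^{1/p}$. Random vectors and random states take finitely many values.

### 2.2. Inverting the Hellinger distance

The characteristic function $\widetilde W_A(z)=\mathrm{Tr}(Ae^{-iz_1\mathbf Q-iz_2\mathbf P})$ satisfies

$$
\int|\widetilde W_A|^2=2\pi\|A\|_2^2,\qquad
\int(z_1^2+z_2^2)|\widetilde W_A|^2=2\pi\big(\|[\mathbf Q,A]\|_2^2+\|[\mathbf P,A]\|_2^2\big). \tag{2}
$$

Both $\mathbf Q$ and $\mathbf P$ map $\mathcal H_N$ into $\mathcal H_{N+1}$ with norm at most $\sqrt{2N}$.

**Lemma 1.** *If $\rho$ and $\sigma$ each give weight at most $\delta$ to $1-\Pi_N$, then $\|\rho-\sigma\|_2^2\lesssim Nh^2(\rho,\sigma)+\delta$.*

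*Proof.* Put $\Delta=\rho-\sigma$ and $A=\Pi_N\Delta\Pi_N$, so that $\|\Delta-A\|_2\lesssim\sqrt\delta$. On the line of angle $\phi$, $|\widetilde W_\Delta|$ is at most twice the Hellinger distance of the two quadrature laws at that angle. Use this inside the disc of radius $U$, and (2) outside it. This gives

$$\|\Delta\|_2^2\lesssim U^2h^2(\rho,\sigma)+NU^{-2}\|\Delta\|_2^2+\delta .$$

Take $U$ to be a large multiple of $\sqrt N$. ∎

Squeezed states explain the factor $N$. Compare the wave function proportional to $e^{-Nx^2/2}$ with its free evolution for time $1/N$. Both have of order $N$ photons, and their distance does not depend on $N$. The variances of $\mathbf Q+t\mathbf P$ have ratio $(1+(Nt+1)^2)/(1+N^2t^2)$, so $h^2\lesssim1/N$.

### 2.3. Homodyne tomography as free motion

For a bounded function $\varphi$ and $y=(x,t)$, put

$$
S_\varphi f(y)=\frac1{\sqrt{2\pi}}\int\varphi(\xi)\hat f(\xi)e^{i(x\xi-t\xi^2/2)}\,d\xi .
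$$

We write $S$ when $\varphi\equiv1$. If $\varphi$ has compact support, then $S_\varphi f(y)=\langle k^\varphi_y,f\rangle$ for a vector $k_y^\varphi$. Set $q_{fg^*}=Sf\,\overline{Sg}$, and extend linearly to trace class operators.

The function $q_\rho(\cdot,t)$ is the density of $\mathbf Q+t\mathbf P$. With $t=\tan\Phi$, the experiment thus records the position of a free particle at a random time. We shall also use the canonical pairs

$$\mathbf Q'=R\mathbf Q,\qquad \mathbf P'=(\mathbf P-\xi_0)/R, \tag{3}$$

possibly after the quarter turn $(\mathbf Q,\mathbf P)\mapsto(\mathbf P,-\mathbf Q)$, which preserves $h$ and $\mathcal H_N$. The new coordinates are $x'=R(x-t\xi_0)$ and $t'=R^2t$. When $q$ is computed in such a pair,

$$
h^2(\rho,\sigma)=\iint\big(\sqrt{q_\rho}-\sqrt{q_\sigma}\big)^2\,\frac{R^2\,dx\,dt}{\pi(R^4+t^2)}. \tag{4}
$$

**Lemma 2.** *Let $|\varphi|,|\varphi'|\le1$ be supported in bounded intervals at distance at least $1/2$. For every $s\in\mathbb R^2$, Hilbert–Schmidt operator $A$ and $\Omega\in\mathcal H\otimes\mathcal H$,*

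$$
\int|\langle k^\varphi_{y+s},Ak_y^{\varphi'}\rangle|^2dy\le2\|A\|_2^2,\qquad
\int|\langle k^\varphi_{y+s}\otimes k_y^{\varphi'},\Omega\rangle|^2dy\le2\|\Omega\|^2 .
$$

*In particular $\int|S_\varphi f(y+s)S_{\varphi'}g(y)|^2dy\le2\|f\|^2\|g\|^2$, and this also holds for unbounded intervals.*

*Proof.* Both functions of $y$ are Fourier transforms in the variables $(\xi\mp\xi',(\xi^2\mp\xi'^2)/2)$. On the product of the intervals these changes of variables are injective, with Jacobian $|\xi-\xi'|\ge1/2$. Apply Plancherel's theorem. The last claim follows by approximation. ∎

The same substitution shows that $\|q_A\|_{L^2}^2=\iint|A(\xi,\xi')|^2|\xi-\xi'|^{-1}d\xi\,d\xi'$, where $A(\xi,\xi')$ is the momentum kernel.

## 3. The information in one observation

### 3.1. Crossing beams

A *cut-off* is a function $\varphi:\mathbb R\to[0,1]$ with $\|\varphi^{(i)}\|_\infty\le(CL^2)^i$ for $i\le L$. The indicator of an interval becomes a cut-off when convolved with $L+1$ centred uniform densities of width of order $L^{-2}$.

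A *frame* consists of a pair (3), with $1/4\le R\le11\sqrt N$ and $|\xi_0|\lessapprox\sqrt N$, together with cut-offs $\varphi_1,\varphi_2$ supported within $1/L$ of $-1$ and $+1$ respectively. Write $S_1,S_2$ for the corresponding operators in that pair. Every wave function contains two beams which cross in some frame.

**Lemma 3.** *There is a list of at most $n$ frames such that each nonzero $w\in\mathcal H_N$ can be assigned one in which*

$$\int_{|x|\le n^3,\ |t|\le R^2}|S_1w\,S_2w|^2\gtrapprox\|w\|^4 .$$

*Proof.* Let $\|w\|=1$. The function $|\widetilde W_{ww^*}|^2$ is even and at most $1$. By (2) it has integral $2\pi$ and second moment at most $8\pi N$. After a quarter turn if necessary, it has mass at least $\pi$ in $\{|z_2|\le|z_1|\}$. At most $2$ of this lies in $|z_1|\le1$, and less than $0.3$ lies in $|z_1|>10\sqrt N$.

The Fourier transform of $|Sw(\cdot,t)|^2$ at $\zeta$ is $\widetilde W_{ww^*}(\zeta,\zeta t)$. Hence, for some dyadic $R_0\in[1,10\sqrt N]$, the part of $|Sw|^2$ with $x$-frequencies in $[R_0,2R_0]$ has squared $L^2$ norm $\gtrsim1/(LR_0)$ on $|t|\le1$.

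Put $\ell=R_0/(4L)$. Take a partition of unity by indicators $\theta_j$, smoothed as above and supported within $\ell$ of $j\ell$. Let $w_j=\theta_j(\mathbf P)w$. Only products $Sw_k\overline{Sw_j}$ with $R_0-2\ell\le(k-j)\ell\le2R_0+2\ell$ contribute to those frequencies.

The products with $\|w_j\|^2<L^{-3}$ sum to $q_A$, where $\|A\|_2^2\lesssim L^{-2}$ by bounded overlap. Their sum therefore has squared norm $\lesssim1/(L^2R_0)$. Only $O(L^4)$ products remain, so one of them satisfies

$$\int_{|t|\le1}|Sw_j\,Sw_k|^2\gtrapprox1/R_0 .$$

Chebyshev's inequality gives $|j|\ell\lessapprox\sqrt N$. Since $|Sw_k|^2\lesssim\sqrt N$ and $\|(\mathbf Q+t\mathbf P)w_j\|^2\lessapprox N$, the region $|x|>n^2$ contributes $\lessapprox n^{-5/2}$ and may be dropped.

Take $\xi_0=(j+k)\ell/2$ and $R=(k-j)\ell/2$. Passing to (3) multiplies the integral by $R$. There are $\lessapprox\sqrt N$ choices of orientation, $R_0$, $j$ and $k$. ∎

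### 3.2. Local pattern functions

The coherence between two crossing beams can be read from the data near the crossing. Let $|\cdot|$ be the maximum norm on $\mathbb R^2$, and let $D(r)$ be the square of half-side $r$ about a fixed centre.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $\varphi'$ be a cut-off supported within $1/L$ of $-1$, and $\varphi$ a cut-off supported in $[-1/L,\Xi+1]$, where $1\le\Xi\le n$. If $L^{10}\le r\lesssim L^{10}$ and $\|\Delta\|_1\le2$, then*

$$
\Big(\int_{D(r)}\int_{D(L^9)}|\langle k^\varphi_y,\Delta k^{\varphi'}_{y'}\rangle|^2dy'\,dy\Big)^{1/2}
\lessapprox\Xi\int_{D((1+C_1/L)r)}|q_\Delta|+\mathrm{negl}.
$$

*The same holds with both supports reflected in the origin.*

*Proof.* Take the centre to be $0$. Put

$$
G_\varphi(x,t)=\frac1{2\pi}\int\varphi(\xi)e^{i(x\xi-t\xi^2/2)}d\xi,\qquad
g_{y,y'}(z)=i\partial_x\big[\overline{G_\varphi(z-y)}\,G_{\varphi'}(z-y')\big].
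$$

We first show that $g$ is localized. Let $I$ be the stated interval for either cut-off, and let $d=\mathrm{dist}(x,tI)$. Integration by parts $L$ times produces terms $\varphi^{(i)}t^{L-i}(x-t\xi)^{i-2L}$, with coefficients of total size at most $(2L)^L$. Thus

$$|G|+|\partial_xG|\lesssim n^2\min\Big\{1,\big(CL^3(1+\sqrt{|t|})/d\big)^L\Big\}.$$

Let $d,d'$ be these distances for $z-y$ and $z-y'$, attained at $\xi,\xi'$. Writing $z=(x,t)$, we have

$$x=x_y+\xi(t-t_y)+O(d)=\xi't+O(r/L+d').$$

Now $|\xi t_y-x_y|\le(1+|\xi|)r$ and $\xi-\xi'\ge(1+|\xi|)(1-3/L)$. Solving for $t$ and then $x$ gives $|z|\le r+C(r/L+d+d')$. Take $C_1=2C$. Outside $D((1+C_1/L)r)$ we then have $d+d'\gtrsim|z|/L$, so

$$|g_{y,y'}(z)|\lesssim n^4\big(CL^4/\sqrt{|z|}\big)^L\le|z|^{-3}\,\mathrm{negl}. \tag{5}$$

Next,

$$\langle k_y^\varphi,\Delta k_{y'}^{\varphi'}\rangle=\int q_\Delta(z)\,g_{y,y'}(z)\,dz. \tag{6}$$

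For smooth compactly supported momentum kernels this follows from the substitution of Lemma 2, because the derivative supplies the Jacobian $\xi-\xi'>0$. It extends to trace class operators by (5) and the bound $\int|q_\Delta|\,dx\le\|\Delta\|_1$. For the same reason, the exterior of the enlarged square contributes negligibly.

Finally, $G_{\varphi'}$ and $\partial_xG_{\varphi'}$ are bounded. Plancherel's theorem in $x$ gives $\int|G_\varphi|^2dx\lesssim\Xi$. Plancherel's theorem in $t$, applied separately to $\xi>0$ and $\xi<0$, gives $\int|\partial_xG_\varphi|^2dt\lesssim\Xi^2$. For each $z$, therefore, the $L^2(dy\,dy')$ norm of $g_{y,y'}(z)$ is $\lessapprox\Xi$. Apply Minkowski's inequality to (6). ∎

### 3.3. Flat random vectors

**Definition.** A centred random vector $v$ is *$b$-flat* if $\|\langle e,v\rangle\|_{(L)}\le b\|e\|$ for every fixed $e$.

A $b$-flat vector of length $\varepsilon$ is spread over at least $\varepsilon^2/b^2$ directions. If two beams with mean amplitudes $\beta,\bar\alpha$ are perturbed by $\zeta,\eta$, their coherence changes by $\alpha\zeta+\beta\bar\eta+\zeta\bar\eta$. The next lemma says that for a flat perturbation these terms cannot cancel at most crossings.

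**Lemma 5.** *Let $v$ be $b$-flat with $\|v\|\le2\varepsilon$, where $1/n\le b\le\varepsilon\le2$. Let $\iota$ range over a measure space of mass at most $n^6$. Suppose the vectors $e_\iota,f_\iota$ have norm $\lessapprox1$ and satisfy, for all $A$ and $\Omega$,*

$$
\int|\langle e_\iota,Af_\iota\rangle|^2d\iota\lessapprox\|A\|_2^2,\qquad
\int|\langle e_\iota\otimes f_\iota,\Omega\rangle|^2d\iota\lessapprox\|\Omega\|^2. \tag{7}
$$

*For arbitrary non-random complex numbers $\alpha_\iota,\beta_\iota$ put, suppressing $\iota$,*

$$
\zeta=\langle e,v\rangle,\quad\eta=\langle f,v\rangle,\quad
r=\alpha\zeta+\beta\bar\eta+\zeta\bar\eta,\quad\omega=\frac b{b+|\alpha|+|\beta|}.
$$

*Then*

$$\int\mathbb E|\zeta\eta|^2d\iota\lessapprox\int\omega^2\,\mathbb E|r|^2d\iota+b\varepsilon^3+n^{-10}.$$

*Proof.* In this proof $\|\cdot\|$ of a scalar random variable means $\|\cdot\|_{(2)}$.

*Step 1: spectral levels.* The covariance $\mathbb Evv^*$ is at most $b^2$. Let $\lambda_i=2^{-i}b^2$, and let a superscript $i$ denote projection onto its spectral subspace for $(\lambda_i/2,\lambda_i]$. Deleting the levels with $\lambda_i<n^{-20}$ changes $\zeta\eta$ and $\omega r$ by $\lessapprox n^{-10}$ in norm. We may therefore assume that there are $O(L)$ levels, all with $\lambda_i\ge n^{-20}$.

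Put $\zeta^i=\langle e,v^i\rangle$, $\eta^j=\langle f,v^j\rangle$, $s_i=\|\zeta^i\|$ and $s_j'=\|\eta^j\|$. Then $s_i^2\asymp\lambda_i\|e^i\|^2$ and $\mathbb E\zeta\overline{\zeta^i}=s_i^2$.

For a linear functional of a single level, the $L$-th and second moment norms differ by a factor $O(n^{10})$. By interpolation, its norm of order $2L/(L-2)$ is at most a constant times its second moment norm. Hölder's inequality now gives

$$\|\zeta^i\eta^j\|\lesssim b\|e^i\|s'_j\lesssim b\lambda_i^{-1/2}s_is_j', \tag{8}$$

and likewise with the two factors exchanged.

*Step 2: small correlations.* We have $\|\mathbb E\,v^i\otimes v\|^2\le\lambda_i\mathbb E\|v\|^2$. By (7), the quantity $t_i=b\lambda_i^{-1/2}|\mathbb E\zeta^i\eta|$ therefore satisfies $\int t_i^2\lessapprox b^2\varepsilon^2$.

Let $w$ be an independent copy of $v$. Applying the same Hölder inequality conditionally on $w$,

$$
\|\mathbb E\,v^l\otimes\overline{v^i}\otimes v^j\|^2
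\le\mathbb E|\langle w^l,v\rangle\langle w^i,v\rangle\langle w^j,v\rangle|
\lesssim\sqrt{\lambda_l\lambda_i}\;b\varepsilon^3 .
$$

Define $c_{lij}=|\mathbb E\zeta^l\overline{\zeta^i}\eta^j|/\max(s_l,s_i)$, with $0/0=0$. Suppose $\lambda_l\ge\lambda_i$. Use Cauchy–Schwarz in the first tensor factor, where $\|e^l\|^2\lesssim s_l^2/\lambda_l$, and (7) coordinatewise in the other two. This gives $\int c_{lij}^2\lessapprox b\varepsilon^3$. If $\lambda_i>\lambda_l$, use the second factor instead.

Let $\kappa$ be the sum of all the $t_i$ and $c_{lij}$ and of their analogues with $\zeta,\eta$ exchanged. Then $\int\kappa^2\lessapprox b\varepsilon^3$. It suffices to prove, for each $\iota$, that

$$\|\zeta\eta\|\lessapprox\omega\|r\|+\kappa. \tag{9}$$

*Step 3: large levels.* Put $\varrho=\|\zeta\eta\|+\|r\|$, so that $\|\alpha\zeta+\beta\bar\eta\|\le\varrho$. Call $\zeta^i$ large if $|\alpha|s_i>2\varrho$, and $\eta^j$ large if $|\beta|s'_j>2\varrho$. If $\zeta^i$ is large, pairing $\alpha\zeta+\beta\bar\eta$ with $\zeta^i$ shows that

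$$|\alpha|s_i^2\le2|\beta|\,|\mathbb E\zeta^i\eta| .$$

Consider a product $\zeta^i\eta^j$ with at least one large factor. By symmetry suppose $|\alpha|s_i\ge|\beta|s_j'$. Then $\zeta^i$ is large, so $s_is_j'\le2|\mathbb E\zeta^i\eta|$, and (8) gives $\|\zeta^i\eta^j\|\lesssim\kappa$.

Let $\zeta^\circ,\eta^\circ$ be the sums of the levels that are not large. We have shown that

$$
\|\zeta\bar\eta-\zeta^\circ\overline{\eta^\circ}\|+\|(\zeta-\zeta^\circ)\eta^\circ\|+\|\zeta^\circ(\eta-\eta^\circ)\|\lessapprox\kappa. \tag{10}
$$

*Step 4: the remaining levels.* Let $\mu=\max(|\alpha|,|\beta|)$. If $\mu>0$, then (8) and (10) give $\|\zeta\eta\|\lessapprox\kappa+b\varrho/\mu$. When $\mu/b$ exceeds a suitable fixed power of $L$, the term $\|\zeta\eta\|$ in $\varrho$ can be absorbed, and (9) follows.

Otherwise $\omega\gtrapprox1$. Split $\zeta=\zeta^\circ+(\zeta-\zeta^\circ)$. Use the $c_{lij}$ for the first part, and Cauchy–Schwarz with (10) for the second. This gives

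$$|\alpha\,\mathbb E\zeta\overline{\zeta^\circ}\eta^\circ|\lessapprox\varrho\kappa,\qquad\text{and likewise}\qquad|\beta\,\mathbb E\bar\eta\,\overline{\zeta^\circ}\eta^\circ|\lessapprox\varrho\kappa .$$

Multiply the definition of $r$ by $\overline{\zeta^\circ}\eta^\circ$ and take expectations. With (10) we obtain

$$\|\zeta^\circ\eta^\circ\|^2\lessapprox(\|r\|+\kappa)\|\zeta^\circ\eta^\circ\|+\varrho\kappa .$$

Since $\varrho\lessapprox\|\zeta^\circ\eta^\circ\|+\|r\|+\kappa$, solving this quadratic inequality gives (9). ∎

### 3.4. A lower bound on the Hellinger distance

**Proposition 1.** *There is an absolute constant $c_1\ge7$ such that the following holds with $K=L^{c_1}$. Let $\rho=aa^*+\gamma$ be a random state with $\gamma\ge0$. Put $\bar\rho=\mathbb E\rho$, $m=\mathbb Ea$ and $v=a-m$. Suppose that $1/n\le b\le\varepsilon/K$, that $\varepsilon\le2$, and that:*

1. *$v$ is $b$-flat;*
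2. *each value of $v$ is within $\varepsilon/K$ of some $w\in\mathcal H_N$ with $\varepsilon/4\le\|w\|\le\varepsilon$, and Lemma 3 assigns the same frame to all these $w$;*
3. *$\|(1-\Pi_N)m\|\le\varepsilon$, $\ \mathbb E\,\mathrm{Tr}\,\gamma\le L^4\varepsilon^2$ and $\mathbb E\|\gamma\|_2^2\le\varepsilon^4/K$.*

*Then*

$$\mathbb E\,h^2(\rho,\bar\rho)\gtrapprox\frac{\varepsilon^4}{Nb^2}.$$

*Proof.* We work in the common frame. No exponent hidden in $\lessapprox$ will depend on $c_1$.

Put $\Xi=(L\sqrt N+|\xi_0|)/R$, so that $1\le\Xi\lessapprox\sqrt N/R$. Choose a cut-off $\varphi_+$ supported in $[-1/L,\Xi+1]$, with mirror image $\varphi_-$, such that $\varphi_++\varphi_-\le1$ with equality on $[-\Xi,\Xi]$. Let $m_\infty=(1-\varphi_+-\varphi_-)(\mathbf P')m$. Since $\|\mathbf P^L\Pi_N\|\le(2N+2L)^{L/2}$, Markov's inequality gives $\|m_\infty\|\le\varepsilon+\mathrm{negl}$.

*Step 1: cells.* Tile the region of Lemma 3 by at most $n^5$ squares of half-side $L^9/2$, called cells. About each cell consider the squares $D(r_i)$, where $r_i=L^{10}(1+C_1/L)^i$ and $0\le i\le L$. The numbers $b^2+\int_{D(r_i)}q_{\bar\rho}$ increase by a total factor of at most $n^3$. Hence two consecutive squares $D\subset D'$ satisfy

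$$\int_{D'}q_{\bar\rho}\lesssim b^2+\int_Dq_{\bar\rho}. \tag{11}$$

Each point belongs to $\lessapprox1$ of the squares $D'$.

For $f\in\mathcal H$, let $f_1,f_2$ be the restrictions of $S_1f,S_2f$ to $D_0=D(L^9)$. Let $f_\pm$ be the restrictions of $S_{\varphi_\pm}f$ to $D$. These four maps into $L^2$ have norm $\lessapprox1$. Define

$$s=\mathbb E\|v_1\|^2\|v_2\|^2.$$

The function $S_1v$ is bounded and has Fourier support in $[-2,2]^2$. Using a product of two cut-offs, we can reproduce it by convolution with a kernel bounded by $C\min\{1,(CL^2/|z|)^L\}$. So $|S_1v|\lessapprox\|v_1\|+\mathrm{negl}$ on the cell. Also, by Lemma 2, $S_1v\,S_2v$ differs from $S_1w\,S_2w$ by $O(\varepsilon^2/K)$ in $L^2$. For large $c_1$, Lemma 3 therefore gives

$$\sum_{\text{cells}}s\gtrapprox\varepsilon^4. \tag{12}$$

By flatness and Minkowski's inequality, $\|v_1\|$ and $\|v_2\|$ have $L$-th moment norm $\lessapprox b$. So does the component of $(v_2,v_+)$ or $(v_1,v_-)$ along any fixed unit vector. Choose $B=L^cb$ such that each of these quantities is at most $B$ outside an event of negligible probability. Those events contribute negligibly to the expectations below, and pointwise bounds involving $B$ are stated off them.

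*Step 2: crowded cells.* The positive operator $\Theta=\mathbb Evv^*+\mathbb E\gamma+m_\infty m_\infty^*$ has trace $\lessapprox\varepsilon^2$. Call a cell crowded if $\int_Dq_\Theta>\Lambda B^2$.

Let $\theta_\pm$ be the same integral for the compression of $\Theta$ to $\pm\xi\ge0$. Then $\int_Dq_\Theta\le2\theta_++2\theta_-$. On a crowded cell, up to negligible terms,

$$s\le B^2\min_{i=1,2}\mathbb E\|v_i\|^2\le\frac2\Lambda\big(\theta_+\mathbb E\|v_1\|^2+\theta_-\mathbb E\|v_2\|^2\big).$$

By Lemma 2, applied to the eigenvectors of $\Theta$, the right side sums to $\lessapprox\varepsilon^4/\Lambda$. Take $\Lambda$ to be a large fixed power of $L$. We may then discard the crowded cells and retain (12).

*Step 3: local coherences.* Fix a remaining cell. Suppose $\|m_+\|\ge\|m_-\|$; in the other case exchange $1$ with $2$ and $+$ with $-$. Put $M=B+\|m_+\|$. Since

$$q_{\bar\rho}\le3\big(|S_{\varphi_+}m|^2+|S_{\varphi_-}m|^2+q_\Theta\big),$$

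inequality (11) gives $\int_{D'}q_{\bar\rho}\lessapprox M^2$.

Define $J_1f=f_1$ and $J_2f=(f_2,f_+)$, and put

$$
T=J_2(aa^*-mm^*)J_1^*,\qquad
G=\|J_2(\mathbb Evv^*+\mathbb E\gamma-\gamma)J_1^*\|_2,\qquad
H^2=\int_{D'}\big(\sqrt{q_\rho}-\sqrt{q_{\bar\rho}}\big)^2 .
$$

Lemma 2, assumption 3 and $\|\mathbb Evv^*\|_2^2\le4b^2\varepsilon^2$ give $\sum\mathbb EG^2\lessapprox\varepsilon^4/K$. Equation (4) gives $\sum H^2\lessapprox R^2h^2(\rho,\bar\rho)$.

Cauchy–Schwarz gives $\int_{D'}|q_\rho-q_{\bar\rho}|\lessapprox H(M+H)$. Applying Lemma 4 to $\rho-\bar\rho$, we get

$$\|T\|_2\lessapprox\Xi H(M+H)+G+\mathrm{negl}.$$

Set $\mathcal E=\min\{B\|T\|_2/M,\ B^2\}$. Use the first entry when $H\le M$ and the second when $H>M$. In both cases $\mathcal E\lessapprox B\Xi H+G+\mathrm{negl}$. Since $\Xi R\lessapprox\sqrt N$,

$$\sum\mathbb E\,\mathcal E^2\lessapprox Nb^2\,\mathbb Eh^2(\rho,\bar\rho)+\varepsilon^4/K+\mathrm{negl}. \tag{13}$$

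*Step 4: reduction to Lemma 5.* We attach indices $\iota$ to each cell so that, integrating over those indices and ignoring negligible terms,

$$s\lesssim\int\mathbb E|\zeta\eta|^2d\iota+\mathbb E\,\mathcal E^2,\qquad\int\omega^2\,\mathbb E|r|^2d\iota\lessapprox\mathbb E\,\mathcal E^2. \tag{14}$$

We shall use the general bound $\omega|r|\le b|\zeta|+b|\eta|+|\zeta\eta|$.

Suppose first that $\|m_+\|\le4B$. Take $\iota=(y,y')\in D_0\times D_0$ with Lebesgue measure, and

$$\zeta=S_2v(y),\quad\eta=S_1v(y'),\quad\beta=S_2m(y),\quad\alpha=\overline{S_1m(y')}.$$

Then $s=\int\mathbb E|\zeta\eta|^2d\iota$, and $r$ is the kernel of a block of $T$. The $L^2(d\iota)$ norm of $\omega r$ is thus $\lessapprox\min\{\|T\|_2,B^2\}$. As $M\le5B$, this proves (14).

Suppose next that $\|m_+\|>4B$. Use a single index of mass one. Write $J_2m=\beta\mathsf e$ and $J_1m=\alpha\mathsf f$, with unit vectors $\mathsf e,\mathsf f$ and $\alpha,\beta\ge0$. Decompose orthogonally

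$$J_2v=\zeta\mathsf e+u,\qquad J_1v=\eta\mathsf f+u'.$$

Here $|\zeta|\le B\le\beta/4$ and $\beta\ge4M/5$. The components of $T$ along and orthogonal to $\mathsf e,\mathsf f$ show that

$$|r|\le\|T\|_2,\qquad|\beta+\zeta|\,\|u'\|\le\|T\|_2,\qquad|\alpha+\bar\eta|\,\|u\|\le\|T\|_2 .$$

The first inequality gives $\omega|r|\lesssim\mathcal E$. It also gives $\beta|\eta|\le\|T\|_2+B|\alpha+\bar\eta|$. Since $\|v_2\|\le|\zeta|+\min\{B,\|u\|\}$, we obtain

$$\|v_1\|\|v_2\|\le|\eta|\|v_2\|+B\|u'\|\le|\zeta\eta|+4B\|T\|_2/\beta .$$

The left side is also at most $B^2$, so it is at most $|\zeta\eta|+5\mathcal E$. This proves (14) again.

In both cases $\zeta$ and $\eta$ are fixed linear functionals of $v$ with norm $\lessapprox1$. The contributions of a cell to the integrals in (7) are at most $\|J_2AJ_1^*\|_2^2$ and $\|(J_2\otimes J_1)\Omega\|^2$. Lemma 2 and the overlap bound of Step 1 therefore give (7).

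Combining (12), (13) and (14) with Lemma 5,

$$\varepsilon^4\lessapprox Nb^2\,\mathbb Eh^2(\rho,\bar\rho)+\varepsilon^4/K+n^{-10}.$$

Since $\varepsilon\ge1/n$, the last two terms can be absorbed once $c_1$ is large. ∎

## 4. Wave function estimation

### 4.1. Bayes estimation

We now show that every posterior distribution is a mixture of flat ones. Write $I$ for mutual information. For a random vector $\chi$ and $\tau>0$, define

$$F_\tau(\chi)=\inf_W\big\{\mathbb E\|\chi-W\|^2+\tau I(\chi;W)\big\}.$$

Taking $W$ constant shows that $F_\tau(\chi)\le\mathrm{Var}\,\chi:=\mathbb E\|\chi-\mathbb E\chi\|^2$.

**Lemma 6.** *The infimum is attained by a finitely valued $W$ such that, for every $g\in\mathcal H$,*

$$\mathbb E\big[e^{2\,\mathrm{Re}\langle g,\chi-W\rangle/\tau}\,\big|\,W\big]\le e^{\|g\|^2/\tau}.$$

*Consequently $W=\mathbb E[\chi|W]$. Given $W$, the vector $\chi-W$ has covariance at most $\tau$ and is $C\sqrt{L\tau}$-flat.*

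*Proof.* For a probability measure $\nu$ put $Z_\nu(x)=\int e^{-\|x-w\|^2/\tau}\nu(dw)$. Choose $\nu$ to maximize $\mathbb E\log Z_\nu(\chi)$. Projection onto the convex hull of the values of $\chi$ can only increase $Z_\nu(\chi)$. By compactness and Carathéodory's theorem, there is thus a finitely supported maximizer.

Differentiating towards a point mass gives

$$\mathbb E\big[e^{-\|\chi-w\|^2/\tau}/Z_\nu(\chi)\big]\le1\qquad\text{for all }w, \tag{15}$$

with equality on the support of $\nu$. Define $\mathbb P(W=w|\chi)=\nu(w)e^{-\|\chi-w\|^2/\tau}/Z_\nu(\chi)$. Then $W$ has law $\nu$, and its cost is $-\tau\mathbb E\log Z_\nu(\chi)$. By the Gibbs variational inequality, a competitor with law $\nu'$ costs at least $-\tau\mathbb E\log Z_{\nu'}(\chi)$. Hence $W$ is optimal.

Inequality (15) at $w+g$ is the stated bound given $W=w$. The consequences are the usual moment bounds for sub-Gaussian variables. ∎

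Let $\mathcal S_N=\{\rho:\delta_N(\rho)\le N/n\}$.

**Proposition 2.** *For every finitely supported prior on $\mathcal S_N$,*

$$\mathbb E\big\|\rho-\mathbb E[\rho\,|\,Y_1,\dots,Y_n]\big\|_2^2\lessapprox N/n .$$

*Proof.* We may assume $\delta\le1/2$. The constant $c_1$ is now fixed, so $K\lessapprox1$.

For $\rho\in\mathcal S_N$, let $\psi$ attain the maximum defining $\delta_N(\rho)$, and put $\chi=\rho\psi/\langle\psi,\rho\psi\rangle^{1/2}$. Cauchy–Schwarz gives

$$\rho=\chi\chi^*+\Gamma,\qquad\Gamma\ge0,\qquad\mathrm{Tr}\,\Gamma\le\delta,\qquad\|\chi-\psi\|^2\le2\delta .$$

For each $\rho$ we may multiply $\chi$ and $\psi$ by a common phase.

*Step 1: a potential.* For a law of $\rho$, put $V=\mathbb E\|\rho-\mathbb E\rho\|_2^2$ and

$$\Psi=\min_{\text{phases}}\Big\{\mathrm{Var}\,\chi+\sum_{\tau\in\mathcal T}F_\tau(\chi)\Big\},\qquad\mathcal T=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}.$$

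Then

$$V\lesssim\Psi+\delta,\qquad\Psi\lesssim L(V+\delta). \tag{16}$$

The first bound follows by comparing $\rho$ with $(\mathbb E\chi)(\mathbb E\chi)^*$. For the second, choose $\rho_0$ in the support with $\mathbb E\|\rho-\rho_0\|_2^2\le2V$, and phases with $\langle\chi_0,\chi\rangle\ge0$. Then $\|\chi-\chi_0\|^2\le2\|\chi\chi^*-\chi_0\chi_0^*\|_2^2$.

Fix minimizing phases. Let $W_\tau$ be given by Lemma 6, generated from $\chi$ with independent randomness. For one observation $Y$ we have $I(\chi;W_\tau|Y)=I(\chi;W_\tau)-I(W_\tau;Y)$. The same phases and the same $W_\tau$ are admissible for the posterior, whose potential $\Psi'$ therefore satisfies

$$\mathbb E\Psi'\le\Psi-\sum_{\tau\in\mathcal T}\tau I(W_\tau;Y). \tag{17}$$

We claim that

$$V\ge2K^3\delta\quad\Longrightarrow\quad\tau I(W_\tau;Y)\gtrapprox V^2/N\ \text{ for some }\tau\in\mathcal T. \tag{18}$$

Choose $\tau_*\in\mathcal T$ with $V/(2K^3)<\tau_*\le V/K^3$. Write $\rho_W=\mathbb E[\rho|W]$. Since relative entropy dominates $h^2$, we have $I(W;Y)\ge\mathbb Eh^2(\rho_W,\mathbb E\rho)$.

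*Step 2: the case $F_{\tau_*}\le V/32$.* With $W=W_{\tau_*}$,

$$\mathbb E\|\rho-\rho_W\|_2^2\le\mathbb E\|\rho-WW^*\|_2^2\le8F_{\tau_*}+2\delta^2\le V/2 .$$

Thus $\mathbb E\|\rho_W-\mathbb E\rho\|_2^2\ge V/2$. Lemma 1 gives $I(W;Y)\gtrsim V/N$, which proves (18).

*Step 3: the case $F_{\tau_*}>V/32$.* Rounding $\psi$ to a $1/n$-net of the unit sphere of $\mathcal H_N$ shows that $F_\tau\lesssim L\delta$ for the smallest $\tau\in\mathcal T$. By telescoping, some $\tau<\tau_*$ in $\mathcal T$ has $F_{2\tau}-F_\tau\gtrsim V/L$.

Let $W=W_\tau$. Apply Lemma 6 to $W$ with parameter $L^3\tau$, obtaining $W'$, and put $u=W-W'$. Then

$$F_{2\tau}\le F_\tau+\mathbb E\|u\|^2+2\tau I(W;W'),\qquad L^3\tau I(W;W')\le\mathrm{Var}\,W\lesssim LV .$$

It follows that $\mathbb E\|u\|^2\gtrsim V/L$.

We have $\rho_W=WW^*+\gamma$, where $\gamma=\mathrm{Cov}(\chi|W)+\mathbb E[\Gamma|W]$. By (16) and Lemma 6,

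$$\mathbb E\,\mathrm{Tr}\,\gamma\lesssim LV,\qquad\|\gamma\|_2^2\le2\tau\,\mathrm{Tr}\,\gamma+2\delta^2 .$$

Let $\varepsilon$ be the dyadic number with $\varepsilon/2<\|u\|\le\varepsilon$. Let $Z$ record $W'$ and, when $\varepsilon^2\ge V/L^2$, also $\varepsilon$ and the frame of $\Pi_Nu$. Discard three kinds of values of $Z$:

- Those with $\varepsilon^2<V/L^2$, including $u=0$. They contribute at most $V/L^2$ to $\mathbb E\|u\|^2$.
- Those with probability below $n^{-5}$ given $W'$. There are at most $n^2$ values for each $W'$, so they contribute $O(n^{-3})$.
- Those with $\mathbb E[\mathrm{Tr}\,\gamma|Z]>L^4\varepsilon^2$. They contribute $O(V/L^3)$.

The remaining values $z$ satisfy $\sum_z\mathbb P(Z=z)\,\varepsilon_z^2\gtrsim V/L$.

Condition on one of them, and take $a=W$ in Proposition 1. Conditioning on an event of probability at least $n^{-5}$ increases $L$-th moment norms by at most $e^5$. By Lemma 6, $v=W-m$ is therefore $b$-flat and $\|m-W'\|\le b$, where $b=CL^2\sqrt\tau$.

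The vectors $W,W',m$ are averages of values of $\chi$, so they lie within $\sqrt{2\delta}$ of $\mathcal H_N$. Hence $\|v-\Pi_Nu\|\lesssim b+\sqrt\delta$. Finally, $\tau$ and $\delta$ are at most $L^2\varepsilon^2/K^3$, and $K\ge L^7$. All the assumptions of Proposition 1 follow, with $w=\Pi_Nu$.

Since $Z$ is generated from $W$, Proposition 1 and Cauchy–Schwarz give

$$\tau I(W;Y)\ge\tau I(W;Y|Z)\gtrapprox\frac1N\sum_z\mathbb P(Z=z)\,\varepsilon_z^4\gtrapprox\frac{V^2}N .$$

This proves (18).

*Step 4: iteration.* By (16), (17) and (18), there are $A\lessapprox\delta$ and $D\lessapprox N$ such that every law satisfies $\mathbb E\Psi'\le\Psi-(\Psi-A)_+^2/D$. Let $x_i$ be the expected potential after $i$ observations. Jensen's inequality gives

$$x_{i+1}\le x_i-(x_i-A)_+^2/D .$$

As long as $x_{i+1}>A$, the quantity $1/(x_i-A)$ increases by at least $1/D$ at each step. Thus $x_n\le A+D/n$, and (16) completes the proof. ∎

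### 4.2. Minimax and adaptive estimation

**Theorem 1.** *There are absolute constants $C,c$ and, for each $n\ge2$, a unit-vector-valued estimator $\hat\psi$ based on $n$ homodyne observations such that, for every state $\rho$,*

$$\mathbb E\,\|\hat\psi\hat\psi^*-\rho\|_1^2\le C(\log n)^c\inf_{N\ge1}\Big(\delta_N(\rho)+\frac Nn\Big).$$

*Proof.* Bounded $n$ is covered by the constant $C$. First fix $N$ and a finite $1/n$-net of the unit sphere of $\mathcal H_N$. Every $\rho\in\mathcal S_N$ is within $O(\sqrt\delta)$ in trace norm of the pure state of some net point.

Given a finitely supported prior, choose the net point whose pure state is nearest to the posterior mean in $\|\cdot\|_2$. A difference of pure states has rank at most two, so Proposition 2 bounds the Bayes risk for $\|\cdot\|_1^2$ by $L^cN/n$.

The randomized rules with values in the net form a weak-$*$ compact convex set, on which each risk is continuous and affine. The minimax theorem (Fan, 1953) then equates the minimax risk with the supremum of the Bayes risks over finitely supported priors. Hence one rule has risk at most $L^cN/n$ throughout $\mathcal S_N$.

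To adapt, split the sample into $k=16L$ groups of size $n'=\lfloor n/k\rfloor$. For $N\le n'$ put $r_N=2(L^cN/n')^{1/2}$. Let $N_*$ be the least $N$ with $\delta_N(\rho)\le N/n'$. For $N\ge N_*$, each group gives an estimate within $r_N$ of $\rho$ with probability at least $3/4$.

Let $\hat\rho_N$ be a group estimate lying within $2r_N$ of more than half of them, or the first one if there is none. By Hoeffding's inequality, with probability at least $1-1/n$,

$$\|\hat\rho_N-\rho\|_1\le3r_N\qquad\text{for all }N_*\le N\le n'.$$

Following Lepski (1990), select the least $N$ such that $\|\hat\rho_N-\hat\rho_{N'}\|_1\le6r_{N'}$ for all $N\le N'\le n'$. On this event its error is at most $9r_{N_*}$. The risk is therefore $\lessapprox N_*/n$.

For $N\ge N_*$ we have $N_*/n\le N/n$. For $N<N_*$ we have $\delta_N(\rho)>(N_*-1)/n'\ge N_*/(2n)$. This proves the theorem. ∎

### 4.3. Comparison with arbitrary measurements

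For a class $\mathcal C$ of states, let $\mathcal R_{\rm hom}(\mathcal C)$ be the minimax squared trace-norm risk from $n$ homodyne observations. Let $\mathcal R_{\rm all}(\mathcal C)$ be the same risk when any measurement of $\rho^{\otimes n}$ is allowed.

Let $\mathcal C_N$ consist of the pure states on $\mathcal H_N$. Let $\mathcal C(s,E)$ consist of the pure states with $\sum_kk^s|\langle\psi_k,\psi\rangle|^2\le E^s$.

**Theorem 2.** *For $2\le N\le n$, $s>0$ and $1\le E\le n$,*

$$\frac Nn\lesssim\mathcal R_{\rm all}(\mathcal C_N)\le\mathcal R_{\rm hom}(\mathcal C_N)\lesssim(\log n)^c\,\frac Nn,$$

$$\Big(\frac En\Big)^{\frac s{s+1}}\lesssim\mathcal R_{\rm all}(\mathcal C(s,E))\le\mathcal R_{\rm hom}(\mathcal C(s,E))\lesssim(\log n)^c\Big(\frac En\Big)^{\frac s{s+1}}.$$

*The estimator of Theorem 1 attains all these upper bounds simultaneously.*

With $s=2\alpha$, the second rate is the $n^{-2\alpha/(2\alpha+1)}$ of Butucea, Guţă and Nussbaum (2018). The lower bounds are thus essentially known. We include a short argument to obtain uniform constants.

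*Proof.* For $1\le M\le n$, choose $4^{2M}$ unit vectors $u$ in the span of $\psi_1,\dots,\psi_M$ at mutual distance at least $1/4$. Put $\vartheta^2=M/(2n)$. The states $\sqrt{1-\vartheta^2}\,\psi_0+\vartheta u$ are at mutual trace-norm distance at least $\vartheta/6$.

Their $n$-fold tensor powers lie in the symmetric subspace. This has a basis labelled by $M$ occupation numbers, whose sum has mean $M/2$. The entropy of the average state is at most that of $M$ independent geometric variables of mean $1/2$, which is less than $M$. By Holevo (1973), no measurement yields more mutual information than this entropy. Fano's inequality gives an identification error of at least $1/3$, and so a risk $\gtrsim M/n$.

Take $M=N-1$ for the first class and $M=\lfloor(nE^s)^{1/(s+1)}\rfloor$ for the second. The upper bounds follow from Theorem 1, since $\delta_N=0$ on $\mathcal C_N$ and $\delta_{M+1}\le(E/(M+1))^s$ on $\mathcal C(s,E)$. ∎

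### 4.4. Wigner function estimation

**Corollary 1.** *Let $\widehat W$ be the Wigner function of $\hat\psi$, and $W_\rho$ that of $\rho$. Both $\mathbb E\|\widehat W-W_\rho\|_\infty^2$ and $\mathbb E\|\widehat W-W_\rho\|_{L^2}^2$ are bounded by the right side of (1).*

*Proof.* Use $\|W_\rho-W_\sigma\|_\infty\le\|\rho-\sigma\|_1/\pi$ and $\|W_\rho-W_\sigma\|_{L^2}^2=\|\rho-\sigma\|_2^2/(2\pi)$, as in Artiles, Gill and Guţă (2005). ∎

## 5. Concluding remarks

For wave functions with a photon-number or moment constraint, we have shown that adaptive phases, photon counting and entangled measurements can improve the minimax risk of ordinary homodyne tomography by at most logarithmic factors. Several questions remain.

- *Computation.* Our estimator is built from least favourable priors. We have not shown that sieve maximum likelihood, or any polynomial-time method, satisfies (1).
- *Logarithms.* The exponent $c$ given by the proof is large, and we have not tried to reduce it. We do not know whether any logarithm is necessary.
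- *Detector efficiency.* We assumed ideal detectors. Lemma 4 uses interference fringes of spacing down to $N^{-1/2}$, which Gaussian detector noise suppresses.
- *Mixed states and several modes.* Inequality (1) counts impurity as approximation error, so it says little about strongly mixed states. Lemmas 2–4 are specific to one mode, whereas Lemmas 5 and 6 do not involve the measurement and may be useful for other experiments.
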